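\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{A Penalized Bellman Inequality and Necessary Conditions for Infinite Horizon Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the necessary conditions of Frankowska and Sagara for nonconvex variational problems with an infinite horizon in a separable Banach space. Firstly, we extend Bellman's inequality, at an explicit price, to pairs in which the state is not the integral of the velocity. Secondly, we obtain the Lipschitz continuity of the value function, the maximum principle, and the propagation of Dini--Hadamard subgradients by three substitutions into this one inequality. The dynamics need only be measurable in time. \\

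\noindent
{\bfseries MSC2020 Subject Classification:} Primary: 49K21, 49J52; Secondary: 34A60, 49K27, 90C39
\end{abstract}

\section{Introduction}
In the theory of economic growth, an optimal path of capital is supported by prices that measure the marginal value of the stock and vanish in the remote future. For convex models this comes from duality; see Benveniste and Scheinkman \cite{bs82}. In nonconvex models the value function may have kinks, and the prices are sought among its generalized gradients. For finite-dimensional results of this kind, see \cite{cv87} with a finite horizon and \cite{cf18,sa10,ye93} with an infinite one.

Frankowska and Sagara \cite{fs22} treated a Lipschitz differential inclusion in an arbitrary separable Banach space. Their main result says that a Dini--Hadamard subgradient of the value function at the initial state generates an adjoint function satisfying the sensitivity relation, the Euler--Lagrange conditions, the maximum principle, and the transversality condition at infinity. It has one version under an interiority assumption and another for control systems. Both rest on two theorems about the value function.

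Their proof constructs an admissible trajectory for each variation. The Banach space Filippov theorem \cite[Theorem 1.2]{fr90} is applied once on intervals of growing length, to get Lipschitz continuity. It is applied again to a time-reversed inclusion, to get needle variations, and this step uses lower semicontinuity of the dynamics in time. For control systems, a further theorem \cite[Theorem 4.2]{fr90} differentiates trajectories with respect to their endpoint. We know of no other proof in this generality.

Our aim is to do without these constructions. We proceed in two steps. Firstly, we prove that the value function $V$ satisfies
\begin{equation}
\label{key}
V(a,\xi)\le \int_a^b\bigl[L(s,z(s),v(s))+\lambda(s)\delta(s)\bigr]ds+k(b)\delta(b)+V(b,z(b))
\end{equation}
for \emph{every} continuous function $z$ and every measurable choice $v(s)$ of a velocity available at $z(s)$. Here $L$ is the integrand, $k$ and $\lambda=-\dot k$ are explicit weights, and
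\begin{equation}
\label{defect}
\delta(s):=\Bigl\|\xi+\int_a^sv(\tau)d\tau-z(s)\Bigr\|.
\end{equation}
The weights are chosen so that, in one step of Picard's iteration, the penalty falls by at least as much as the cost can rise.

Secondly, we make three substitutions in \eqref{key}. Let $x_0$ be an optimal trajectory.
\begin{enumerate}[(a)]
\item Taking $a=b$ gives the Lipschitz continuity of $V(a,\cdot)$, and with it the transversality condition.
\item Taking $z=x_0$ with a different velocity on a short interval gives the maximum principle. The state is not perturbed at all.
\item Taking $z=x_0+\theta w$, with $w$ constant or a solution of a linear equation, gives the sensitivity relation.
\end{enumerate}
This proves all four theorems, under somewhat weaker hypotheses, from the textbook facts listed in Section 2. Neither theorem of \cite{fr90} is quoted. Two short density arguments also replace K\=omura's differentiation lemma and the measurability of contingent cones, which are used in \cite{fs22}.

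Several ideas are borrowed. The iteration is that of Filippov \cite{fi67}, extended to Banach spaces in \cite{fr90}, and \eqref{key} is an integrated form of his estimate. Exponential weights go back to Bielecki \cite{bi56}; for weighted norms on selectors, following an idea of Tallos, see Cernea \cite{ce03}. The telescoping sum is the one behind Caristi's fixed point theorem \cite{ca76}. Exact penalization of dynamics was developed by Clarke \cite{cl83}, Loewen \cite{lo93}, Ioffe \cite{io19}, and Dolgopolik and Fominyh \cite{df19}, who penalize the differential form of the constraint on a bounded interval. The directions of variation in (b) and (c), and the limit and duality computation in (c), are those of \cite{fs22}; forward propagation of subgradients appears earlier in \cite{cf18,cfs15}. What we add is the penalization of the integral form with the weight $\lambda$, and the observation that each variation then becomes a substitution.

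Section 2 fixes the notation and the quoted facts. Section 3 describes the problem and states the results on the value function. Section 4 states the necessary conditions. The Appendix contains all the proofs.

\section{Preliminaries}
Throughout, $E$ is a separable real Banach space with dual $E^*$, closed unit ball $B$, and a fixed dense sequence $\{\zeta_i\}$. Let $\varphi:E\to\R$ be Lipschitz of rank $K$ near $x$. We write $\varphi^-(x;\zeta)$ and $\varphi^+(x;\zeta)$ for the lower and upper limits of $(\varphi(x+\theta\zeta)-\varphi(x))/\theta$ as $\theta\downarrow0$. Both are Lipschitz in $\zeta$, and neither changes if $\theta\zeta$ is replaced by $\theta\zeta+o(\theta)$. The \textit{Dini--Hadamard subdifferential} and \textit{superdifferential} are
\begin{align*}
\partial^-\varphi(x)&:=\{x^*\in E^*\mid \langle x^*,\zeta\rangle\le\varphi^-(x;\zeta)\ \forall\zeta\in E\},\\
\partial^+\varphi(x)&:=\{x^*\in E^*\mid \langle x^*,\zeta\rangle\ge\varphi^+(x;\zeta)\ \forall\zeta\in E\}.
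\end{align*}
Their elements have norm at most $K$. The Clarke subdifferential $\partial^\circ\varphi(x)$, the Clarke normal cone $N_C(x)$, regularity, and strict differentiability are understood as in \cite{cl83}. At a point of regularity, $\partial^-\varphi(x)=\partial^\circ\varphi(x)$. A subscript indicates the variable of differentiation.

Time runs over $\R_+=[0,\infty)$ with the Lebesgue $\sigma$-algebra $\Leb$. An \textit{arc} in a Banach space is an indefinite integral of a locally Bochner integrable function. A function $g:\R_+\to E^*$ is \textit{weakly$^*$ measurable} if $\langle g(\cdot),\zeta\rangle$ is measurable for each $\zeta\in E$. If $\|g\|$ has an integrable majorant, the \textit{Gelfand integral} of $g$ is the functional $\zeta\mapsto\int\langle g(s),\zeta\rangle ds$. The space $(E^*,w^*)$ is a countable union of compact metrizable balls. Hence it is a Suslin space, and weak$^*$ measurability agrees with measurability for $\mathrm{Borel}(E^*,w^*)$.

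We use Gronwall's inequality, the basic theorems of integration, the joint measurability of Carath\'eodory functions, and the following three facts.

\begin{description}
\item[(F1)] \textit{Measurable selection} \cite[Theorem III.22]{cv77}. Let $\Phi$ be a multifunction from an interval to a Suslin space $S$, with a.e.\ nonempty values and graph in $\Leb\otimes\mathrm{Borel}(S)$. Then $\Phi$ has a sequence of measurable selectors whose values are dense in $\Phi(t)$ for a.e.\ $t$.
\item[(F2)] \textit{Fermat's rule} \cite[Corollary to Proposition 2.4.3, and Proposition 2.2.4]{cl83}. Let $\varphi$ be Lipschitz near $x$. If $x$ minimizes $\varphi$ over $C$, then $0\in\partial^\circ\varphi(x)+N_C(x)$. Also, $\partial^\circ\varphi(x)=\{x^*\}$ if and only if $\varphi$ has the strict derivative $x^*$ at $x$.
\item[(F3)] \textit{Linear equations} \cite[Chapter III]{dk74}. Let $Y$ be a Banach space. Let $A$ and $g$ be locally Bochner integrable on $\R_+$, with values in the bounded operators on $Y$ and in $Y$ respectively. Then exactly one arc solves $\dot w=Aw+g$ and takes a prescribed value at a prescribed time.
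\end{description}

\section{The Value Function}
\subsection{The Variational Problem and Its Penalization}
Let $L:\R_+\times E\times E\to\R$ and $\Gamma:\R_+\times E\rightsquigarrow E$ be given. Denote by $\A_{(t,\xi)}$ the set of arcs $x:[t,\infty)\to E$ with $x(t)=\xi$ and $\dot x(s)\in\Gamma(s,x(s))$ a.e. The problem and its value are
\begin{equation}
V(t,\xi):=\inf_{x\in\A_{(t,\xi)}}\int_t^\infty L(s,x(s),\dot x(s))ds. \tag{$\mathrm{P}_t$}
\end{equation}
The following hypotheses are in force from now on.

\begin{description}
\item[$\mathbf{(A_1)}$] $L(\cdot,x,y)$ is measurable, and there are measurable $l_1,l_2:\R_+\to\R_+$ such that, for all values of the arguments, $|L(t,0,0)|\le l_1(t)$ and
$$
|L(t,x,y)-L(t,x',y')|\le l_1(t)\|x-x'\|+l_2(t)\|y-y'\|.
$$
\item[$\mathbf{(A_2)}$] The sets $\Gamma(t,x)$ are nonempty and closed, and $\{t\mid\Gamma(t,x)\cap O\ne\emptyset\}\in\Leb$ for every $x$ and every open $O$. There is a locally integrable $\gamma:\R_+\to\R_+$ such that, for all $t,x,x'$,
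$$
\Gamma(t,0)\subset\gamma(t)B,\qquad \Gamma(t,x)\subset\Gamma(t,x')+\gamma(t)\|x-x'\|B.
$$
\item[$\mathbf{(A_3)}$] $\int_0^\infty e^{G(s)}m(s)ds<\infty$, where $G(s):=\int_0^s\gamma(\tau)d\tau$ and $m:=l_1+\gamma l_2$.
\end{description}
Define the weights
$$
k(t):=\int_t^\infty e^{G(s)-G(t)}m(s)ds,\qquad \lambda:=m+\gamma k.
$$
Then $\dot k=-\lambda$ a.e.\ and $k(t)\to0$ as $t\to\infty$, so that
\begin{equation}
\label{weight}
k(t)=\int_t^\infty\lambda(s)ds.
\end{equation}
In particular, $k$ is continuous and nonincreasing.

\begin{prop}[Penalized Bellman inequality]
\label{prop}
Every $\A_{(t,\xi)}$ is nonempty, and $|V(t,\xi)|\le k(t)(1+\|\xi\|)$. Inequality \eqref{key} holds whenever $0\le a\le b<\infty$, $\xi\in E$, $z:[a,b]\to E$ is continuous, and $v$ is a measurable selector of $\Gamma(\cdot,z(\cdot))$.
\end{prop}

\begin{thm}
\label{lip}
$V(t,\cdot)$ is Lipschitz of rank $k(t)$ on $E$ for every $t\in\R_+$, and
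$$
|V(a,\xi)-V(b,\xi)|\le(1+\|\xi\|)\,|k(a)-k(b)|
$$
for all $a,b\in\R_+$ and $\xi\in E$. In particular, $V$ is continuous.
\end{thm}

\noindent
Both results are proved in Subsection \ref{app1}.

\begin{rem}
Our hypotheses follow from $\mathrm{(H_2)}$--$\mathrm{(H_7)}$ of \cite{fs22}. That paper also assumes that admissible trajectories exist, that $l_2$ is integrable and locally bounded, and that $\mathrm{(A_3)}$ holds with an extra factor $1+G(s)$. For the counterparts of Theorems \ref{sub}, \ref{main1}, and \ref{main2}, it further requires $\Gamma(\cdot,x)$ to be lower semicontinuous, which implies the measurability in $\mathrm{(A_2)}$.
\end{rem}

\begin{rem}
If $E=\R$, $\Gamma(t,x)=\{\gamma(t)x\}$, and $L(t,x,y)=l_1(t)x+l_2(t)y$, then $V(t,\xi)=k(t)\xi$. So the rank $k(t)$ is sharp. The example also shows that the boundedness of $V$ stated in \cite{fs22} has to be read for $\xi$ in bounded sets, which is what is proved there and here.
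\end{rem}

\subsection{Subdifferential Estimates}
In the rest of the paper, $x_0$ is an optimal trajectory for $(\mathrm{P}_0)$, and $L_0(t):=L(t,x_0(t),\dot x_0(t))$. Admissible trajectories can be concatenated, so every tail of $x_0$ is optimal. Thus
\begin{equation}
\label{opt}
V(a,x_0(a))=\int_a^bL_0(s)ds+V(b,x_0(b))\qquad(0\le a\le b).
\end{equation}

\begin{thm}
\label{sub}
For a.e.\ $t\in\R_+$:
\begin{enumerate}[\rm(i)]
\item $V^+_x(t,x_0(t);\dot x_0(t)-y)\le L(t,x_0(t),y)-L_0(t)$ for all $y\in\Gamma(t,x_0(t))$;
\item $-\partial^-_xV(t,x_0(t))\subset\partial^\circ_yL(t,x_0(t),\dot x_0(t))+N_{\Gamma(t,x_0(t))}(\dot x_0(t))$.
\end{enumerate}
Where $L(t,x_0(t),\cdot)$ is strictly differentiable at $\dot x_0(t)$, the set $\partial^\circ_yL$ in {\rm(ii)} reduces to $\{\nabla_yL\}$. Where, in addition, $V(t,\cdot)$ is regular at $x_0(t)$ and $\partial^-_xV(t,x_0(t))$ is a singleton, $V(t,\cdot)$ is strictly differentiable at $x_0(t)$ and
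$$
q(t):=-\nabla_xV(t,x_0(t))-\nabla_yL(t,x_0(t),\dot x_0(t))\in N_{\Gamma(t,x_0(t))}(\dot x_0(t)).
$$
If these assumptions hold a.e., then $q$ is measurable for $\mathrm{Borel}(E^*,w^*)$.
\end{thm}

\noindent
The proof is in Subsection \ref{app2}. In \cite{fs22}, estimate (i) is stated for the smaller quantity $V^-_x$.

\section{Adjoint Inclusions and the Maximum Principle}
\subsection{Differential Inclusions with an Interiority Assumption}
The \textit{Hamiltonian} is $H(t,x,x^*):=\sup_{y\in\Gamma(t,x)}\{\langle x^*,y\rangle-L(t,x,y)\}$. The next hypothesis is $\mathrm{(H_8)}$ of \cite{fs22}.

\begin{description}
\item[$\mathbf{(A_4)}$] For each $T>0$ there is $\eta>0$ such that, for a.e.\ $t\in[0,T]$, we have $\dot x_0(t)\in\Gamma(t,x)$ for all $x\in x_0(t)+\eta B$.
\end{description}

\begin{thm}
\label{main1}
Assume $\mathrm{(A_4)}$, let $x^*\in\partial^-_xV(0,x_0(0))$, and suppose that the multifunction $\partial^+_xL(\cdot,x_0(\cdot),\dot x_0(\cdot))$ has a.e.\ nonempty values. Then it has a weakly$^*$ measurable selector. For every such selector $g$, the function $p(t):=\int_0^tg(s)ds-x^*$, defined by a Gelfand integral, is locally absolutely continuous and satisfies:
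\begin{enumerate}[\rm(i)]
\item $-p(t)\in\partial^-_xV(t,x_0(t))$ for every $t\in\R_+$;
\item $p(t)\in\partial^\circ_yL(t,x_0(t),\dot x_0(t))+N_{\Gamma(t,x_0(t))}(\dot x_0(t))$ a.e.;
\item $\dot p(t)\in\partial^+_xL(t,x_0(t),\dot x_0(t))$ a.e., with $\dot p$ the weak$^*$ derivative;
\item $H(t,x_0(t),p(t))=\langle p(t),\dot x_0(t)\rangle-L_0(t)$ a.e.;
\item $\|p(t)\|\le k(t)$ for every $t$, so that $p(t)\to0$ as $t\to\infty$.
\end{enumerate}
In particular, none of the sets $\partial^-_xV(t,x_0(t))$ is empty.
\end{thm}

\subsection{Control Systems}
Now let $\Gamma(t,x)=f(t,x,U(t))$, where $X$ is a complete separable metric space, $f:\R_+\times E\times X\to E$, and $U:\R_+\rightsquigarrow X$. Let the optimal trajectory be generated by a measurable control $u_0$, that is, $u_0(t)\in U(t)$ and $\dot x_0(t)=f(t,x_0(t),u_0(t))$ a.e. Put $\tilde L(t,x,u):=L(t,x,f(t,x,u))$. Interiority is replaced by the following hypothesis.

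\begin{description}
\item[$\mathbf{(A_5)}$]
\begin{enumerate}[(i)]
\item $f$ is measurable in $t$ and continuous in $(x,u)$.
\item For all $R,T>0$ there is $\kappa\ge0$, with $(1+l_2)\kappa$ integrable on $[0,T]$, such that $f(t,\cdot,u)$ is Lipschitz of rank $\kappa(t)$ on $RB$ whenever $t\le T$ and $u\in U(t)$.
\item The Fr\'echet derivative $\nabla_xf$ exists everywhere and is continuous in $(t,x,u)$ for the operator norm.
\end{enumerate}
\end{description}
This follows from $\mathrm{(H_9)}$ of \cite{fs22}, because $l_2$ is locally bounded there.

\begin{thm}
\label{main2}
Assume $\mathrm{(A_5)}$, let $x^*\in\partial^-_xV(0,x_0(0))$, and let $g$ be a locally Bochner integrable selector of $\partial^+_x\tilde L(\cdot,x_0(\cdot),u_0(\cdot))$. Then there is an arc $p:\R_+\to E^*$ with $p(0)=-x^*$ that satisfies {\rm(i)}, {\rm(ii)}, {\rm(iv)}, and {\rm(v)} of Theorem \ref{main1}, and whose strong derivative satisfies
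\begin{equation}
\label{adj}
-\dot p(t)\in\nabla_xf(t,x_0(t),u_0(t))^*p(t)-\partial^+_x\tilde L(t,x_0(t),u_0(t))\quad\text{a.e.}
\end{equation}
In particular, none of the sets $\partial^-_xV(t,x_0(t))$ is empty.
\end{thm}

\noindent
Subsection \ref{app3} proves Theorems \ref{main1} and \ref{main2}.

\begin{rem}
Under the customary assumption that the graph of $U$ lies in $\Leb\otimes\mathrm{Borel}(X)$, a trajectory-control pair $(x_0,u_0)$ is optimal among such pairs exactly when $x_0$ is optimal for $(\mathrm{P}_0)$. Indeed, (F1) applied to $\{u\in U(t)\mid f(t,x(t),u)=\dot x(t)\}$ provides a control for each admissible $x$. The proof in \cite{fs22} identifies the two problems in the same way, leaving the assumption on $U$ implicit.

Some assumption of this kind is necessary. Take $E=\R$, $X=\{0,1,2\}$, $f=e^{-t}\min\{u,1\}$, and $L=-e^{-t}y$. Let $U(t)$ be $\{0,1\}$ on a Bernstein set and $\{0,2\}$ off it. Every measurable control vanishes a.e., and (i) forces $p=0$, so (iv) fails for the only pair.
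\end{rem}

\appendix
\section{Appendix}
We omit the time argument of a function when no confusion can arise.

\subsection{The Penalized Inequality and Lipschitz Continuity}
\label{app1}
By $\mathrm{(A_1)}$ and $\mathrm{(A_2)}$, every $y\in\Gamma(s,x)$ satisfies
\begin{equation}
\label{growth}
\|y\|\le\gamma(s)(1+\|x\|),\qquad |L(s,x,y)|\le m(s)(1+\|x\|).
\end{equation}
The function $\mathrm{dist}(y,\Gamma(s,x))$ is measurable in $s$ and continuous in $(x,y)$. So for continuous $z$, the multifunction $\Gamma(\cdot,z(\cdot))$ has a measurable graph. Its measurable selectors are locally Bochner integrable by \eqref{growth}.

\begin{lem}
\label{picard}
Let $\xi\in E$, let $z:[a,\infty)\to E$ be continuous, and let $v$ be a measurable selector of $\Gamma(\cdot,z(\cdot))$. Define $\delta$ by \eqref{defect}. Then some $x\in\A_{(a,\xi)}$ satisfies
$$
\int_a^\infty|L(s,x,\dot x)-L(s,z,v)|\,ds\le\int_a^\infty\lambda\delta\,ds,
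$$
where the right-hand side may be infinite.
\end{lem}

\begin{proof}
Start from $(z_0,v_0):=(z,v)$. Given $(z_n,v_n)$, put
$$
z_{n+1}(s):=\xi+\int_a^sv_n\,d\tau,\qquad \delta_n(s):=\|z_{n+1}(s)-z_n(s)\|.
$$
By $\mathrm{(A_2)}$, the set $\Gamma(s,z_{n+1})\cap(v_n+\gamma\delta_nB)$ is nonempty for a.e.\ $s$. By (F1) it has a measurable selector $v_{n+1}$. Then $\delta_0=\delta$ and
\begin{equation}
\label{step}
\delta_{n+1}(s)\le\int_a^s\gamma\delta_n\,d\tau,\qquad |L(s,z_{n+1},v_{n+1})-L(s,z_n,v_n)|\le m\delta_n.
\end{equation}
By induction, $\delta_n(s)\le(\max_{[a,s]}\delta)\,G(s)^n/n!$. Hence $z_n$ converges locally uniformly, and $v_n$ converges a.e.\ and in $L^1_{\mathrm{loc}}$. The limits are an arc $x$ with $x(a)=\xi$ and its derivative. Since $\mathrm{dist}(v_n,\Gamma(s,x))\le\gamma\|z_n-x\|\to0$, we have $x\in\A_{(a,\xi)}$.

Multiply the first inequality in \eqref{step} by $\lambda$ and integrate. Tonelli's theorem and \eqref{weight} give $\int_a^\infty\lambda\delta_{n+1}ds\le\int_a^\infty\gamma k\,\delta_n\,ds$. As $m+\gamma k=\lambda$, it follows that
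$$
\int_a^\infty m\delta_n\,ds+\int_a^\infty\lambda\delta_{n+1}\,ds\le\int_a^\infty\lambda\delta_n\,ds.
$$
Therefore $\int_a^\infty\sum_nm\delta_n\,ds\le\int_a^\infty\lambda\delta\,ds$. Finally, the second inequality in \eqref{step} gives $|L(s,x,\dot x)-L(s,z,v)|\le\sum_nm\delta_n$ a.e.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Lemma \ref{picard}, with $z\equiv0$ and any measurable selector $v$, shows that $\A_{(a,\xi)}\ne\emptyset$. For $x\in\A_{(a,\xi)}$, \eqref{growth} and Gronwall's inequality give
\begin{equation}
\label{gron}
1+\|x(s)\|\le(1+\|\xi\|)e^{G(s)-G(a)}.
\end{equation}
Thus $\int_a^\infty|L(s,x,\dot x)|ds\le k(a)(1+\|\xi\|)$, which yields the bound on $V$.

Given $(z,v)$ on $[a,b]$, continue it beyond $b$ by $(\bar x,\dot{\bar x})$, where $\bar x\in\A_{(b,z(b))}$. Then $\delta$ is constant on $[b,\infty)$, so Lemma \ref{picard} and \eqref{weight} give
$$
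V(a,\xi)\le\int_a^b[L(s,z,v)+\lambda\delta]ds+k(b)\delta(b)+\int_b^\infty L(s,\bar x,\dot{\bar x})ds.
$$
Taking the infimum over $\bar x$ proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lip}]
With $a=b=t$ and $z(t)=\xi'$, inequality \eqref{key} reads $V(t,\xi)\le k(t)\|\xi-\xi'\|+V(t,\xi')$. This is the Lipschitz estimate.

Next let $a\le b$, $\rho:=1+\|\xi\|$, and $c:=e^{G(b)-G(a)}$. By \eqref{growth} and \eqref{gron}, every $x\in\A_{(a,\xi)}$ satisfies
$$
\int_a^b|L(s,x,\dot x)|ds\le\rho\,(k(a)-ck(b)),\qquad \|x(b)-\xi\|\le\rho\,(c-1).
$$
So $\int_a^bL(s,x,\dot x)ds+V(b,x(b))$ is within $\rho\,(k(a)-k(b))$ of $V(b,\xi)$. Its infimum over $x$ is $V(a,\xi)$, by concatenation.
\end{proof}

\subsection{Proof of the Subdifferential Estimates}
\label{app2}
\begin{proof}[Proof of Theorem \ref{sub}]
(i): By (F1), take measurable selectors $v_j$ of $\Gamma(\cdot,x_0(\cdot))$ with a.e.\ dense values. Discarding a null set, we may fix $t$ such that $\dot x_0(t)\in\Gamma(t,x_0(t))=\mathrm{cl}\{v_j(t)\}_j$ and $t$ is a Lebesgue point of all the functions $\dot x_0-v_j$ and $L(\cdot,x_0,v_j)-L_0$. Apply \eqref{key} on $[t,t+h]$ with
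$$
z=x_0,\qquad v=v_j,\qquad \xi=\xi_h:=x_0(t)+\int_t^{t+h}(\dot x_0-v_j)ds.
$$
Here $\delta(s)=\|\int_s^{t+h}(\dot x_0-v_j)d\tau\|$, which is $O(h)$ uniformly in $s$ and vanishes at $t+h$. Subtracting \eqref{opt}, we get
$$
V(t,\xi_h)-V(t,x_0(t))\le\int_t^{t+h}[L(s,x_0,v_j)-L_0]ds+(k(t)-k(t+h))\,O(h).
$$
The last term is $o(h)$, and $\xi_h=x_0(t)+h(\dot x_0(t)-v_j(t))+o(h)$. Dividing by $h$ and letting $h\downarrow0$ proves (i) for $y=v_j(t)$. Both sides of (i) are continuous in $y$, so it holds on all of $\Gamma(t,x_0(t))$.

(ii): Let $-p\in\partial^-_xV(t,x_0(t))$. Since $V^-_x\le V^+_x$, (i) shows that
\begin{equation}
\label{max}
\dot x_0(t)\ \text{ minimizes }\ y\mapsto L(t,x_0(t),y)-\langle p,y\rangle\ \text{ over }\ \Gamma(t,x_0(t)).
\end{equation}
Now (ii) is Fermat's rule. The assertions on strict differentiability follow from the second part of (F2), because regularity gives $\partial^\circ_xV=\partial^-_xV$. Each $\langle q(\cdot),\zeta\rangle$ is the a.e.\ limit of a sequence of difference quotients of $V$ and $L$, and these are measurable by Theorem \ref{lip} and $\mathrm{(A_1)}$. Hence $q$ is weakly$^*$ measurable.
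\end{proof}

\subsection{Proof of the Necessary Conditions}
\label{app3}
Both theorems come from one lemma about a feedback $F$ that generates $x_0$.

\begin{lem}
\label{feedback}
Let $t\ge0$ and let $F:[0,t]\times E\to E$ be a Carath\'eodory function. Let $\eta>0$ and $\kappa\ge0$, with $(1+l_2)\kappa$ integrable on $[0,t]$. Suppose that for a.e.\ $s\in[0,t]$:
\begin{enumerate}[\rm(a)]
\item on $x_0(s)+\eta B$, the map $F(s,\cdot)$ is a selector of $\Gamma(s,\cdot)$ and is Lipschitz of rank $\kappa(s)$;
\item at $x_0(s)$, it has the value $\dot x_0(s)$ and a Gateaux derivative $A(s)$.
\end{enumerate}
Put $\ell(s,x):=L(s,x,F(s,x))$, and let $g$ be a weakly$^*$ measurable selector of $\partial^+_x\ell(\cdot,x_0(\cdot))$. Then every arc $w$ with $\dot w=Aw$ a.e.\ on $[0,t]$ satisfies
\begin{equation}
\label{propag}
V^-_x(0,x_0(0);w(0))\le\int_0^t\langle g,w\rangle ds+V^-_x(t,x_0(t);w(t)).
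\end{equation}
\end{lem}

\begin{proof}
For small $\theta>0$, apply \eqref{key} on $[0,t]$ with
$$
z=x_0+\theta w,\qquad v=F(\cdot,z),\qquad \xi=z(0).
$$
Then
$$
\max_{[0,t]}\delta\le\int_0^t\|F(s,x_0+\theta w)-F(s,x_0)-\theta Aw\|ds=o(\theta)
$$
by dominated convergence, since the integrand is at most $2\theta\kappa\|w\|$. By \eqref{weight}, the penalty terms in \eqref{key} total at most $k(0)\max\delta$. Subtracting \eqref{opt}, we get
\begin{align*}
V(0,z(0))-V(0,x_0(0))&\le\int_0^t[\ell(s,x_0+\theta w)-\ell(s,x_0)]ds\\
&\qquad+V(t,z(t))-V(t,x_0(t))+o(\theta).
\end{align*}
Divide by $\theta$, and let $\theta\downarrow0$ along a sequence that realizes $V^-_x(t,x_0(t);w(t))$. The difference quotients of $\ell$ are bounded by the integrable function $(l_1+l_2\kappa)\|w\|$, as is $|\langle g,w\rangle|$. Their upper limit is at most $\langle g,w\rangle$ a.e. Fatou's lemma gives \eqref{propag}.
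\end{proof}

In both theorems, conclusion (i) implies (ii) by Theorem \ref{sub}, (iv) by \eqref{max}, and (v) by Theorem \ref{lip}. It remains to construct $p$ and to verify (i) and the adjoint inclusion.

\begin{proof}[Proof of Theorem \ref{main1}]
The set $\partial^+_xL(s,x_0,\dot x_0)$ consists of those $y^*$ with $\langle y^*,\zeta_i\rangle\ge L^+_x(s,x_0,\dot x_0;\zeta_i)$ for all $i$. The right-hand sides are measurable in $s$, because the upper limits can be taken over rational $\theta$. So (F1) provides a weakly$^*$ measurable selector.

Any such selector $g$ satisfies $\|g\|\le l_1$ a.e. Hence $\|p(b)-p(a)\|\le\int_a^bl_1ds$, and $p$ is locally absolutely continuous. Almost every $t$ is a common Lebesgue point of $l_1$ and all the $\langle g,\zeta_i\rangle$. There the difference quotients of $p$ are bounded and converge to $g(t)$ on each $\zeta_i$, so they converge weakly$^*$ to $g(t)$. This proves (iii).

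Fix $t\ge0$ and $\zeta\in E$. By $\mathrm{(A_4)}$, Lemma \ref{feedback} applies with $F(s,x)=\dot x_0(s)$, $\kappa=0$, $A=0$, and $w\equiv\zeta$. It gives
$$
\langle x^*,\zeta\rangle\le\langle p(t)+x^*,\zeta\rangle+V^-_x(t,x_0(t);\zeta),
$$
which is (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Put $F(s,x):=f(s,x,u_0(s))$ and $A(s):=\nabla_xf(s,x_0(s),u_0(s))$. By $\mathrm{(A_5)}$, the hypotheses of Lemma \ref{feedback} hold on every $[0,t]$, with $\eta=1$ and $\ell(s,x)=\tilde L(s,x,u_0(s))$. The function $A$ is the composition of a measurable map into a separable metric space with a continuous map, so it is strongly measurable. Also $\|A\|\le\kappa$ a.e.\ on $[0,t]$. Hence $A$ and $A^*$ are locally Bochner integrable. By (F3), there is an arc $p$ with $\dot p=-A^*p+g$ and $p(0)=-x^*$. It satisfies \eqref{adj}.

Fix $t\ge0$ and $\zeta\in E$, and let $w$ solve $\dot w=Aw$ with $w(t)=\zeta$. The scalar function $\langle p,w\rangle$ is absolutely continuous on $[0,t]$ with derivative $\langle g,w\rangle$. So \eqref{propag} gives
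$$
\langle x^*,w(0)\rangle\le\langle p(t),\zeta\rangle+\langle x^*,w(0)\rangle+V^-_x(t,x_0(t);\zeta),
$$
which is (i).
\end{proof}

\end{document}
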